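# Limits of Pursuit in Structured Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured matrix pursuit approximates a matrix by a few outer products of vectors from prescribed atom sets. It converges linearly, at a rate that deteriorates with the dimension. We determine how much of this loss is unavoidable. Suppose that each step of *vector* pursuit shrinks the residual by a factor $\theta$, and that the target matrix has rank $r$. In the worst case, a non-symmetric factorization with relative error $\epsilon$ needs $(1+o(1))\,r\log^2(1/\epsilon)/(2\log^2(1/\theta))$ terms. A symmetric factorization needs exponentially more, namely $\Theta(r\epsilon^{-1/\beta(\theta)})$, and we determine the exponent for every $\theta<1/\sqrt2$. For larger $\theta$, no guarantee is possible. The lower bounds concern best approximation, so they cover exact oracles and arbitrary atom corrections. We also show that the exponent $\beta$ governs unstructured rank-1 pursuit with an inexact oracle.

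## 1 Introduction

Many matrix factorization problems constrain each factor to lie in a set of structured vectors, called atoms. Khanna, Tschannen and Jaggi (2016) proposed one algorithm for all such problems, Generalized Matrix Pursuit (GMP). Given compact sets $\mathcal A_1\subset\mathbb R^n$ and $\mathcal A_2\subset\mathbb R^m$, it approximates a target $Y$ by

$$X=\sum_{i=1}^R\alpha_i\,u_i\otimes v_i,\qquad u_i\in\mathcal A_1,\quad v_i\in\mathcal A_2,\quad\alpha_i\in\mathbb R.\tag{1}$$

The symmetric version uses a single atom set and requires $u_i=v_i$. Each iteration obtains a new term from a linear minimization oracle (LMO), refits the weights, and may correct the earlier atoms. The authors prove linear convergence and report that corrections improve the tradeoff between $R$ and the error.

The linear rate hides a dependence on the dimension. Even if vector pursuit over each atom set halves the residual in every step, the guaranteed contraction for matrices is only $1-\Theta(1/\min\{n,m\})$. For low-rank targets this looks pessimistic. Without structure, a rank-$r$ matrix is recovered in $r$ steps. One might therefore hope that rich atom sets and good corrections give error $\epsilon$ with $O(r\log(1/\epsilon))$ terms.

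We show that no algorithm achieves this, and we find the true tradeoff. It is very different for symmetric and non-symmetric factorizations.

**Related work.** Wang et al. (2014) proved linear convergence of rank-1 pursuit without structure. Locatello et al. (2017) expressed the rate for general atoms through their minimal directional width, and Berasategui et al. (2026) obtained rates for norming dictionaries in Banach spaces. Locatello et al. also gave lower bounds for individual matching pursuit steps and for coordinate atoms. In our setting, the dimension-free guarantee from general pursuit theory is an error of $O(\sqrt{r/R})$ (DeVore and Temlyakov, 1996). Klusowski and Siegel (2023) found the sharp rate of matching pursuit over arbitrary dictionaries. That result concerns one algorithm and dictionaries without product structure.

The closest work is by Jeong and Kim (2009), who showed that successive greedy approximation of *vectors* is asymptotically optimal for exponentially large dictionaries. Applied to one side of (1), their rate-distortion bound gives only an error of at least $e^{-O(R)}$. To our knowledge, no stronger lower bound was known for (1) under our assumptions.

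Our non-symmetric upper bound combines the sparse-grid truncation of Smolyak (1963) with Maurey's sampling argument (Pisier, 1981). The new part is its optimality among all choices of atoms.

**Contributions.**

- For symmetric factorizations, we determine the worst-case error up to a constant factor. It is a power law, attained by a damped pursuit (Theorem 4).
- For non-symmetric factorizations, the worst-case error is root-exponential. We determine the exact constant in the exponent (Theorem 5).
- We locate the transition to linear convergence, and show that its dimension factor is necessary even for rank-1 targets (Theorem 6).
- For unstructured atoms, we show that any fixed multiplicative error in the LMO can turn finite termination into polynomial decay, and we find the exponent (Theorem 7).

**Notation.** We write $u\otimes v=uv^\top$, and $\operatorname{lin}(\cdot)$ for the linear span. The orthogonal projection onto a subspace $E$ is $P_E$, and $P_E^\perp=I-P_E$. For a matrix with singular values $\sigma_i$, let $\|Z\|_p=(\sum_i\sigma_i^p)^{1/p}$. The Frobenius and operator norms are $\|Z\|_F$ and $\|Z\|_{\rm op}$. The order $\succeq$ is the positive semidefinite order. Logarithms are natural unless a base is shown.

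## 2 Covering and Generic Atom Sets

Atom sets are compact sets of unit vectors. We measure their quality by the progress of one step of vector pursuit.

**Definition 1.** Let $0<\theta<1$. A set $\mathcal A\subset\mathbb R^n$ is *$\theta$-covering* if for every unit vector $x$ there is $u\in\mathcal A$ with $\langle u,x\rangle^2\ge1-\theta^2$.

Matching pursuit over such a set approximates every unit vector to error $\theta^R$ in $R$ steps, in any dimension. For example, the $k$-sparse unit vectors are $\sqrt{1-k/n}$-covering.

Let $\varepsilon_R(Y)$ be the infimum of $\|Y-X\|_F/\|Y\|_F$ over all $X$ of the form (1). Let $\mathcal E(R,r)$ be the supremum of $\varepsilon_R(Y)$ over all dimensions, all $\theta_i$-covering sets $\mathcal A_i$, and all $Y$ of rank $r$. Define $\varepsilon_R^{\rm sym}(Y)$ and $\mathcal E^{\rm sym}(R,r)$ in the same way for symmetric factorizations of symmetric targets over one $\theta$-covering set.

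Our lower bounds use atom sets in which no small family is unusually close to being linearly dependent.

**Definition 2.** A set $\mathcal A$ is *$(\eta,s)$-generic* for a subspace $E$ if every matrix $U$ whose columns are $k\le s$ distinct atoms satisfies

$$\det(U^\top P_E^\perp U)\ge\eta^{2k}.$$

Random sets have both properties, with $\eta$ arbitrarily close to $\theta$.

**Proposition 3.** For $0<\eta<\theta<1$ there is $\gamma>0$ with the following property. Fix $E\subset\mathbb R^n$ with $1\le\dim E\le\gamma n$, and draw $\lceil(\eta\theta)^{-n/2}\rceil$ independent uniform unit vectors. With probability tending to one as $n\to\infty$, uniformly in $E$, they form a $\theta$-covering set that is $(\eta,\gamma n)$-generic for $E$.

All proofs are in the appendix.

## 3 Matrix Pursuit

### 3.1 Symmetric factorizations

Let $0<\theta<1/\sqrt2$, and let $x,u$ be unit vectors with $\langle x,u\rangle^2=1-\theta^2$. For $c>0$, the matrix $x\otimes x-c\,u\otimes u$ has nonzero eigenvalues $b$ and $-a$, where $a,b>0$ satisfy

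$$b-a=1-c,\qquad ab=c\theta^2.\tag{2}$$

Thus $(a+b)^2=1-\kappa$, where $\kappa:=c(2-4\theta^2-c)$. For $0<c<2-4\theta^2$, there is a unique $p(c,\theta)\in(0,1)$ solving $a^p+b^p=1$. Define

$$p(\theta):=\min_{0<c<2-4\theta^2}p(c,\theta),\qquad\beta(\theta):=\frac1{p(\theta)}-\frac12.\tag{3}$$

The minimum is attained (Lemma 9). From now on, $c$ denotes a minimizer and $a,b,\kappa$ the corresponding values.

> **Algorithm 1: Damped Symmetric Pursuit**
>
> Set $X_0=0$. For $t=1,\dots,R$:
>
> 1. Find an eigenvalue $\mu$ of $Y-X_{t-1}$ of largest modulus, with unit eigenvector $x$.
> 2. Choose $u\in\mathcal A$ with $\langle u,x\rangle^2\ge1-\theta^2$.
> 3. Set $X_t=X_{t-1}+c\mu\,u\otimes u$.

Our first main result is that this algorithm has the best possible worst-case rate.

**Theorem 4.** Let $0<\theta<1/\sqrt2$ and $\beta=\beta(\theta)$. For all $R,r\ge1$,

$$\Big(1+\frac Rr\Big)^{-\beta}\le\mathcal E^{\rm sym}(R,r)\le\Big(1+\frac{\kappa R}{2\beta r}\Big)^{-\beta}.$$

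Algorithm 1 achieves the upper bound.

Moreover, let $0<\eta<1/\sqrt2$, let $\mathcal A$ be $(\eta,R)$-generic for $E$, and let $Y$ be symmetric with range in $E$. Then every symmetric $R$-term factorization $X$ satisfies

$$\|Y-X\|_{p(\eta)}\ge\|Y\|_{p(\eta)}.\tag{4}$$

**Discussion.** Inequality (4) explains the power law. No choice of atoms and weights can reduce the $p$-quasi-norm of the residual. The Frobenius error can become small only by spreading the residual over many singular values, and each term adds at most one.

The exponent satisfies

$$\beta(\theta)=\log_2(1/\theta)-\tfrac12+o(1)\ \text{ as }\theta\to0,\qquad\beta(\theta)\to\tfrac12\ \text{ as }\theta\to1/\sqrt2.\tag{5}$$

For example, $\theta^2=2/27$ gives $c=2/3$, $a=1/9$, $b=4/9$ and $\beta=3/2$.

The range of $\theta$ cannot be extended. Let $Q=\operatorname{diag}(I_r,-I_r)$. The unit vectors with $u^\top Qu=0$ are $1/\sqrt2$-covering, and every symmetric factorization over them is orthogonal to $Q$. The target $\operatorname{diag}(I_r,0)$ therefore has relative error at least $1/\sqrt2$ for all $R$.

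### 3.2 Non-symmetric factorizations

In the non-symmetric case, one vector atom can be paired with many others. To approximate $x\otimes y$, expand both vectors by matching pursuit, multiply the expansions, and keep the largest terms. These form a triangle with $\Theta(\log^2(1/\epsilon))$ entries, as in schoolbook multiplication to fixed precision.

A covering set is highly redundant, so one might expect cancellations between other atoms to do better. Our second main result shows that, in the worst case, they cannot even improve the leading constant.

**Theorem 5.** Let $\theta_1,\theta_2\in(0,1)$ and $\lambda_i=\log(1/\theta_i)$. There is $C=C(\theta_1,\theta_2)$ such that, whenever $K:=R/r\ge1$,

$$\frac1{CK}\,e^{-\sqrt{2\lambda_1\lambda_2K}}\le\mathcal E(R,r)\le C\sqrt K\,e^{-\sqrt{2\lambda_1\lambda_2K}}.$$

Consequently, the worst-case number of terms needed for relative error $\epsilon$ is

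$$(1+o(1))\,\frac{r\log^2(1/\epsilon)}{2\lambda_1\lambda_2}\qquad\text{as }\epsilon\to0,$$

uniformly in $r$.

### 3.3 Relationship with linear rates

Put $\tau_i=\sqrt{1-\theta_i^2}$. Applying Definition 1 on each side gives

$$\max_{u\in\mathcal A_1,\,v\in\mathcal A_2}|u^\top Zv|\ge\tau_1\tau_2\|Z\|_{\rm op}\ge\frac{\tau_1\tau_2}{\sqrt n}\|Z\|_F.$$

Hence GMP, with an exact LMO that searches over both signs, has relative error at most $(1-\tau_1^2\tau_2^2/n)^{R/2}$. For wide matrices, the better of this bound and Theorem 5 is optimal up to a constant in the exponent.

**Theorem 6.** There is $C=C(\theta_1,\theta_2)$ such that the following hold, with $\Gamma:=\sqrt{R/r}+R/n$.

(a) For all $\theta_i$-covering sets, all $Y\in\mathbb R^{n\times m}$ of rank $r$, and all $R\ge r$, we have $\varepsilon_R(Y)\le Ce^{-\Gamma/C}$.

(b) If $n,m\ge Cr$, there are finite $\theta_i$-covering sets and a rank-$r$ matrix $Y\in\mathbb R^{n\times m}$ with $\varepsilon_R(Y)\ge e^{-C\Gamma}$ for all $r\le R\le m/C$.

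The linear phase thus starts at $R\asymp n^2/r$. Its contraction factor $1-\Theta(1/n)$ cannot be improved by any algorithm, even for $r=1$.

## 4 Inexact Linear Minimization Oracles

Now let both atom sets be the full unit spheres. With an exact LMO, GMP computes the singular value decomposition and stops after $r$ steps. Khanna et al. also allow a *$\delta$-approximate* LMO. On a query $Z$, it returns a product $u\otimes v$ of unit vectors with $u^\top Zv\ge\delta\|Z\|_{\rm op}$.

We call an algorithm a *span method* if it satisfies two conditions:

- The columns of each query lie in the span of the columns of $Y$ and the left factors returned so far. The same holds for rows and right factors.
- The output is a linear combination of returned products.

This includes GMP with weight refitting and with atom corrections made through further LMO calls.

**Theorem 7.** Let $1/2<\delta<1$, $\theta=\sqrt{1-\delta}$ and $\beta=\beta(\theta)$. Let $Y\in\mathbb R^{n\times m}$ have rank $r$ and equal nonzero singular values. There is a $\delta$-approximate LMO, whose answers may depend on earlier calls, with the following property. Every span method that makes at most $\min\{n,m\}-r$ calls and keeps $R$ of the answers has relative error at least $(1+R/r)^{-\beta}$.

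Conversely, there is a span method that achieves relative error at most $(1+\kappa R/(2\beta r))^{-\beta}$ with $R$ calls, for every $\delta$-approximate LMO and every rank-$r$ target.

For instance, an oracle with $\delta=25/27\approx0.93$ can force error at least $(R+1)^{-3/2}$ on a rank-1 matrix.

## Conclusion and Future Work

Dimension-free linear convergence of vector pursuit does not carry over to structured matrix factorizations, whatever corrections are used. The optimal worst-case error is root-exponential for non-symmetric factorizations and polynomial for symmetric ones.

The hard atom sets in Section 3 are random and exponentially large. Particular sets can behave much better: non-negative atoms with signed weights represent any rank-$r$ matrix with $4r$ terms. Our results show that such improvements must use more than the covering property.

Three questions remain open: the polynomial prefactor in Theorem 5, the extension of Theorem 6(b) to square matrices with $R\gg n$, and the corresponding rates for tensors.

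## A Proofs

### A.1 Proof of Proposition 3

Put $\zeta=\sqrt{\eta\theta}$ and $N=\lceil\zeta^{-n}\rceil$.

*Covering.* This part is the standard random covering argument. Fix $\theta'\in(\zeta,\theta)$. A cap of angular radius $\arcsin\theta'$ projects onto an $(n-1)$-dimensional ball of radius $\theta'$, so its normalized measure is at least $\theta'^n/(2n)$. All $N$ points miss a given cap with probability at most $\exp(-(\theta'/\zeta)^n/(2n))$. A union bound over a net of size $e^{O(n)}$ and angular mesh $\arcsin\theta-\arcsin\theta'$ proves the covering property.

*Genericity.* Fix $k\le\gamma n$ of the points, where $\gamma<1/4$. By Gram–Schmidt, $\det(U^\top P_E^\perp U)$ is a product of $k$ independent variables. Each has the form $B\sim\operatorname{Beta}(\frac{n-d}2,\frac d2)$ with $1\le d\le2\gamma n$. For $t=(\frac12-2\gamma)n$ and $\gamma n\ge2$, the beta integral gives

$$\mathbb E B^{-t}=\frac{\Gamma(2\gamma n-d/2)}{\Gamma(2\gamma n)}\cdot\frac{\Gamma(n/2)}{\Gamma(n/2-d/2)}\le\Big(\frac{\gamma n}2\Big)^{-d/2}\Big(\frac n2\Big)^{d/2}\le\gamma^{-\gamma n}.$$

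Here $\Gamma(\cdot)$ is the gamma function, and we used $\log(x/2)\le(\log\Gamma)'(x)\le\log x$ for $x\ge2$. By Markov's inequality, the determinant is below $\eta^{2k}$ with probability at most $(\eta^{1-4\gamma}\gamma^{-\gamma})^{nk}$.

Choose $\gamma$ so small that $\eta^{1-4\gamma}\gamma^{-\gamma}<\zeta$. The sum of these probabilities over $k\ge1$ and the at most $N^k$ subsets of size $k$ then tends to zero. ∎

Both lower bounds use the following consequence of genericity.

**Lemma 8.** Let $u_1,\dots,u_k$, with $k\le s$, be distinct atoms of a set that is $(\eta,s)$-generic for $E$. Let $\chi_j$ be the distance from $u_j$ to $E+\operatorname{lin}(u_1,\dots,u_{j-1})$. Then $\chi_j>0$, and for all $\omega_1\ge\dots\ge\omega_k\ge0$,

$$\sum_j\omega_j\log(\chi_j/\eta)\ge0.$$

*Proof.* Genericity gives $\chi_1\cdots\chi_j\ge\eta^j$ for every $j$. Now sum by parts. ∎

### A.2 Proof of Theorem 4

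We first record the properties of the exponent.

**Lemma 9.** The minimum in (3) is attained, $p(\theta)$ is continuous, and (5) holds. At a minimizer,

$$(1+c)a^p=c-a,\qquad(1+c)b^p=c+b.\tag{6}$$

*Proof.* For the moment, let $c$ vary. The function $p(c,\theta)$ is smooth. As $c\to2-4\theta^2$, we have $a+b\to1$ with $ab$ bounded away from zero, so $p\to1$. We also have

$$(c\theta^2)^p\le a^p=1-b^p\le1-b\le c.$$

Hence $p\to1$ as $c\to0$, uniformly for $\theta$ bounded away from zero. Both limits are locally uniform in $\theta$, which gives attainment and continuity. As $\theta\to1/\sqrt2$, every admissible $c$ tends to zero, which gives the second limit in (5).

Differentiating (2) with respect to $c$ yields

$$\frac{a'}a=\frac{c+b}{c(a+b)},\qquad\frac{b'}b=\frac{a-c}{c(a+b)}.$$

At a minimizer we therefore have $a^p(c+b)=b^p(c-a)$. Together with $a^p+b^p=1$ and $(c+b)+(c-a)=1+c$, this proves (6).

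It follows that the strictly concave function

$$\phi(t):=(1+c)t^p-t-c$$

vanishes at $b$ and at $1$. In particular $\phi'(b)>0$, so $b\le b^{1-p}<3p$. Equation (6) also shows that $a<b$.

Finally, let $\theta\to0$. The choice $c=1$ gives $p(\theta)\le1/\log_2(1/\theta)$. At a minimizer, it follows that $a,b\to0$, $c=1+O(b)$ and $b^p\to1/2$. Hence $b=\theta^{\Omega(1)}$. Multiplying the two equations in (6) gives $(c\theta^2)^p=\frac14(1+O(b))$, and so $1/p=\log_2(1/\theta)+o(1)$. ∎

The next proposition shows that the two-dimensional example (2) is extremal among rank-1 updates in every dimension. Its proof integrates over the intervals between old and new eigenvalues, as in Krein's spectral shift formula.

**Proposition 10.** Let $p=p(\theta)$. Let $Z$ be symmetric, and let $u$ be a unit vector at distance $\chi>0$ from the range of $Z$. For every $\alpha\in\mathbb R$,

$$\|Z+\alpha\,u\otimes u\|_p^p\ge\|Z\|_p^p+\frac{2pc^{1-p}}{1+c}\,|\alpha|^p\log\frac\chi\theta.$$

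*Proof.* The case $\alpha=0$ is trivial. Otherwise, multiply both matrices by $c/\alpha$, so that $\alpha=c$. Restrict them to $\operatorname{range}(Z)+\operatorname{lin}(u)$.

Let $\mu_0\le\dots\le\mu_k$ be the eigenvalues of $Z$ on this space. Exactly one of them, $\mu_j$, is zero. Let $\nu_0\le\dots\le\nu_k$ be the eigenvalues of $Z'=Z+c\,u\otimes u$.

We can write $Z'=W\operatorname{diag}((\mu_i)_{i\ne j},c)W^\top$. The columns of $W$ are orthonormal eigenvectors of $Z$ followed by $u$, so $|\det W|=\chi$. Hence

$$\sum_i\nu_i=\sum_i\mu_i+c,\qquad\prod_i\nu_i=c\chi^2\prod_{i\ne j}\mu_i.\tag{7}$$

No $\nu_i$ vanishes. By interlacing, $\mu_i\le\nu_i\le\mu_{i+1}$, where $\mu_{k+1}=\infty$. Thus the intervals $[\mu_i,\nu_i]$ have disjoint interiors. They lie in $(-\infty,0)$ for $i<j$, and in $[\nu_j,\infty)\subset(0,\infty)$ for $i>j$.

For $t\ne0$, define

$$g(t):=\frac{1+c}p|t|^p+t-c\log|t|.$$

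Then $tg'(t)=(1+c)|t|^p+t-c$. For $t>0$, this expression is increasing and vanishes at $a$, by (6). For $t<0$, it equals $\phi(|t|)$. Therefore $g'$ is negative exactly on $(-1,-b)\cup(0,a)$. Integrating $g'$ over the intervals gives

$$\sum_{i<j}\big(g(\nu_i)-g(\mu_i)\big)\ge g(-b)-g(-1),$$

$$g(\nu_j)+\sum_{i>j}\big(g(\nu_i)-g(\mu_i)\big)\ge g(\nu_j)+\int_{\nu_j}^\infty\min\{g',0\}\ge g(a).$$

Add these inequalities. Evaluate the left side using (7), and the right side using (2) and $a^p+b^p=1$. The result is

$$\frac{1+c}p\big(\|Z'\|_p^p-\|Z\|_p^p\big)+c-c\log(c\chi^2)\ge c-c\log(c\theta^2),$$

which is the claim. ∎

We can now prove the theorem.

*Lower bound.* Write $X=\sum_i\alpha_i\,u_i\otimes u_i$. Merge repeated atoms and order the terms by decreasing $|\alpha_i|$. Subtract them from $Y$ one at a time.

Before step $j$, the residual has range in $E+\operatorname{lin}(u_1,\dots,u_{j-1})$. The distance from $u_j$ to this range is therefore at least the number $\chi_j$ of Lemma 8. Apply Proposition 10 with $\eta$ in place of $\theta$. For $p=p(\eta)$ and a constant $C_\eta>0$, we obtain

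$$\|Y-X\|_p^p-\|Y\|_p^p\ge C_\eta\sum_j|\alpha_j|^p\log(\chi_j/\eta)\ge0,$$

where the last step is Lemma 8. This proves (4).

Take $Y=P_E$ with $\dim E=r$. The residual has rank at most $r+R$, so Hölder's inequality gives

$$(r+R)^{\beta(\eta)}\|Y-X\|_F\ge\|Y-X\|_p\ge\|Y\|_p=r^{\beta(\eta)}\|Y\|_F.$$

For every $\eta<\theta$, Proposition 3 supplies a $\theta$-covering set to which this applies. Let $\eta\uparrow\theta$ and use the continuity of $\beta$.

*Upper bound.* Let $p=p(\theta)$ and $\|Y\|_F=1$. A step of Algorithm 1 replaces the residual $Z$ by

$$Z'=(Z-\mu\,x\otimes x)+\mu(x\otimes x-c\,u\otimes u).$$

The first summand has $\|\cdot\|_p^p$ equal to $\|Z\|_p^p-|\mu|^p$. The eigenvalues of $x\otimes x-c\,u\otimes u$ are given by (2) with $\theta^2$ replaced by $1-\langle x,u\rangle^2\le\theta^2$. Their moduli are thus at most $a$ and $b$, so the second summand has $\|\cdot\|_p^p\le|\mu|^p$.

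For $0<p\le1$, all matrices satisfy $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$ (McCarthy, 1967). Hence every residual obeys

$$\|Z\|_p^p\le\|Y\|_p^p\le r^{1-p/2}.\tag{8}$$

Since $\mu\,u^\top Zu\ge(1-2\theta^2)\mu^2$, we also have

$$\|Z'\|_F^2\le\|Z\|_F^2-\kappa\mu^2.\tag{9}$$

Let $f_t=\|Y-X_t\|_F^2$ and $q=p/(2-p)=1/(2\beta)$. By (8), $f_t\le|\mu|^{2-p}r^{1-p/2}$, that is, $\mu^2\ge f_t^{1+q}/r$. Then (9) gives $f_{t+1}\le f_t(1-\kappa f_t^q/r)$.

If the residual becomes zero, it stays zero. Otherwise, the inequality $(1-z)^{-q}\ge1+qz$ gives $f_{t+1}^{-q}\ge f_t^{-q}+q\kappa/r$. Summing over $t$ proves the bound. ∎

### A.3 Proof of Theorem 5

*Upper bound.* Matching pursuit expands a unit vector as $x=\sum_{i\ge0}\xi_iu_i$, where both $|\xi_i|$ and the norm of the tail starting at $i$ are at most $\theta_1^i$. Expand a unit vector $y$ over $\mathcal A_2$ in the same way. Put

$$\Lambda=\max\big\{0,\ \sqrt{2\lambda_1\lambda_2(K-1)}-\lambda_1-\lambda_2\big\}.$$

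In the product of the two expansions, keep the pairs $(i,j)$ with $i\lambda_1+j\lambda_2<\Lambda$. If any are kept, their unit squares $[i,i+1]\times[j,j+1]$ lie in a triangle of area $K-1$. So at most $K-1$ pairs are kept.

For each $i<\Lambda/\lambda_1$, the omitted terms sum to a matrix of rank at most one and norm at most $e^{-\Lambda}$. The same holds for all remaining $i$ together. The error therefore has $\|\cdot\|_1\le(\Lambda/\lambda_1+2)e^{-\Lambda}$.

Apply this to each singular pair of $Y$. It uses at most $R-r$ terms and leaves a residual $Z$ with

$$\|Z\|_1\le C'\sqrt K\,e^{-\sqrt{2\lambda_1\lambda_2K}}\sqrt r\,\|Y\|_F,$$

where $C'$ depends only on $\theta_1,\theta_2$.

Expanding the singular vectors of $Z$ writes it as a series of atom products with total absolute weight $w\le\|Z\|_1/((1-\theta_1)(1-\theta_2))$. Sample $r$ of these products independently, in proportion to their absolute weights, and give each the weight $\pm w/r$ with its original sign. The sum has mean $Z$ and expected squared error at most $w^2/r$. Some sample therefore gives the claimed bound.

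For the lower bound, we construct a substitute for mutual information. Informally, $J(M)$ measures what can be learned from noisy observations of left vectors with signal-to-noise matrix $M$. A vector built from $d$ atoms carries at most $\ell d$ units, however small the noise.

**Proposition 11.** Let $\mathcal A_1$ be finite and $(\eta,s)$-generic for $E$. Let $\ell>\log(1/\eta)$ and $H=(\ell-\log(1/\eta))s/2$. There is a continuous function $J$ on positive semidefinite matrices with these properties.

1. $J$ is nondecreasing, and $0\le J(M)\le\frac12\operatorname{tr}M$.
2. If $A\succeq B\succeq0$ and $D\succeq0$, then $J(A+D)-J(A)\le J(B+D)-J(B)$.
3. If $w$ lies in the span of at most $d$ atoms, then $J(w\otimes w)\le\ell d$.
4. If $M$ has range in $E$, then $J(M)\ge\min\{H,\frac12\log\det(I+M)\}$.

*Proof.* Let $f(M)=\frac12\log\det(I+M)$. For a set $S$ of at most $s$ atoms, let $U_S$ be the matrix with these columns, and put $\Pi_S=U_SU_S^\top$. The columns are independent by genericity. Define

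$$\begin{aligned}h(S,M)&:=\ell|S|+\lim_{T\to\infty}\Big(f(M+T\Pi_S)-\tfrac{|S|}2\log T\Big)\\&=\ell|S|+f(M)+\tfrac12\log\det\big(U_S^\top(I+M)^{-1}U_S\big).\end{aligned}$$

The second expression follows from the matrix determinant lemma. Set

$$J(M):=\min\Big\{H,\ \min_{|S|\le s}h(S,M)\Big\}.$$

The first expression for $h$ shows that $J$ is nondecreasing, and the second shows that it is continuous.

If $M$ has range in $E$, then $(I+M)^{-1}\succeq P_E^\perp$. Genericity gives $h(S,M)\ge2H|S|/s+f(M)$, which proves property 4. Taking $M=0$ and using monotonicity, we also get

$$h(S,M)\ge2H|S|/s\qquad\text{for all }M\succeq0.\tag{10}$$

Property 1 follows from (10) and the choice $S=\emptyset$.

For property 3, suppose that $w\in\operatorname{lin}(S)$ with $|S|\le d\le s$. Then $w\otimes w\preceq T_0\Pi_S$ for some $T_0$. The limit formula and Hadamard's inequality give $h(S,w\otimes w)=h(S,0)\le\ell d$. If $d>s$, use $J\le H\le\ell d$.

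For property 2, we must show that

$$J(A+D)+J(B)\le J(A)+J(B+D).$$

If either term on the right equals $H$, this follows from monotonicity and $J\le H$. Otherwise, let $S$ and $S'$ attain $J(A)$ and $J(B+D)$. By (10), each has fewer than $s/2$ elements, so $|S\cup S'|\le s$.

The function $f$ itself has property 2, because

$$f(A+D)-f(A)=\tfrac12\int_0^1\operatorname{tr}\big((I+A+tD)^{-1}D\big)\,dt$$

is nonincreasing in $A$. Apply this to $A+T\Pi_S\succeq B+T\Pi_{S\cap S'}$ with increment $D+T\Pi_{S'\setminus S}$, and let $T\to\infty$. We obtain

$$h(S\cup S',A+D)+h(S\cap S',B)\le h(S,A)+h(S',B+D),$$

which proves property 2. ∎

We next compare two estimates of $J$, integrated over the noise level.

**Proposition 12.** Let $Y=U_EV_F^\top$, where the columns of $U_E$ and $V_F$ are orthonormal bases of $r$-dimensional subspaces $E$ and $F$. Let $\mathcal A_1$ and $H$ be as in Proposition 11, with $\ell=\ell_1$. Let $\mathcal A_2$ be $(e^{-\ell_2},R)$-generic for $F$, and let $K=R/r\ge1$.

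Suppose that a factorization (1) has relative error at most $\epsilon>0$, and that $L:=\log\frac1{\sqrt2K\epsilon}$ is positive. Then

$$2\int_0^L\min\{H,rz\}\,dz\le2\ell_1\ell_2R+\big(\ell_1+\tfrac12\big)r.\tag{11}$$

*Proof.* Group the terms of (1) by their right atom:

$$X=\sum_{k=1}^Nw_k\otimes v_k.$$

The $v_k$ are distinct, and group $k$ has $d_k$ terms. Order the groups so that $d_1\ge\dots\ge d_N\ge1$. Thus $\sum_kd_k=R$, and $w_k$ lies in the span of at most $d_k$ left atoms. Put $Z=X-Y$ and $T=1/(K\epsilon^2)$. For $1\le k\le N+1$, define

$$M_k:=KZZ^\top+\sum_{l\ge k}\frac{w_l\otimes w_l}{d_l},\qquad \mathcal I_k:=\int_0^TJ(tM_k)\,\frac{dt}t.$$

By property 1, these integrals converge, and $\mathcal I_{N+1}\le\frac12TK\|Z\|_F^2\le r/2$.

*Step 1: each $w_k$ is nearly determined by the later ones.* Orthonormalize $v_1,\dots,v_N$ against $F$ and each other, obtaining $e_1,\dots,e_N$. Let $\chi_{kl}=\langle e_k,v_l\rangle$. Then $\chi_{kl}=0$ for $l<k$, $\chi_{kk}>0$, and $\sum_k\chi_{kl}^2\le1$. Since $Ye_k=0$,

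$$\chi_{kk}w_k=Ze_k-\sum_{l>k}\chi_{kl}w_l.$$

Put $q_k=1/K+\sum_{l>k}\chi_{kl}^2d_l$. By Cauchy–Schwarz, $\chi_{kk}^2\langle x,w_k\rangle^2\le q_k\,x^\top M_{k+1}x$ for every $x$. Equivalently,

$$M_{k+1}\succeq B_k:=\frac{\chi_{kk}^2}{q_k}\,w_k\otimes w_k.$$

*Step 2: an upper bound on $\mathcal I_1$.* Let $\rho_k=1+q_k/(\chi_{kk}^2d_k)$, so that $M_k-M_{k+1}=(\rho_k-1)B_k$. Property 2 and Step 1 give

$$J(tM_k)-J(tM_{k+1})\le J(t\rho_kB_k)-J(tB_k).$$

Integrating and applying property 3, we find

$$\mathcal I_k-\mathcal I_{k+1}\le\int_T^{\rho_kT}J(tB_k)\,\frac{dt}t\le\ell_1d_k\log\rho_k.$$

By Lemma 8 with weights $d_k$, and by $\log z\le z-1$,

$$\begin{aligned}\sum_kd_k\log\rho_k&=\sum_kd_k\log\frac1{\chi_{kk}^2}+\sum_kd_k\log\frac{q_k+\chi_{kk}^2d_k}{d_k}\\&\le2\ell_2R+\frac NK+\sum_ld_l\sum_k\chi_{kl}^2-R\\&\le2\ell_2R+r.\end{aligned}$$

The last step uses $N\le R$. Hence $\mathcal I_1$ is at most the right side of (11).

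*Step 3: a lower bound on $\mathcal I_1$.* We have $U_E=XV_F-ZV_F=\Phi\Psi^\top$, where

$$\Phi=\Big[\tfrac{w_1}{\sqrt{d_1}},\dots,\tfrac{w_N}{\sqrt{d_N}},\ \sqrt K\,Z\Big],\qquad\Psi=V_F^\top\Big[\sqrt{d_1}\,v_1,\dots,\sqrt{d_N}\,v_N,\ -\tfrac1{\sqrt K}I\Big].$$

The $r\times r$ matrix $G=\Psi\Psi^\top$ is positive definite, and $\operatorname{tr}G\le R+r/K\le2Kr$. Hence $\det G\le(2K)^r$. Since $\Psi^\top G^{-1}\Psi$ is an orthogonal projection,

$$M_1=\Phi\Phi^\top\succeq\Phi\Psi^\top G^{-1}\Psi\Phi^\top=U_EG^{-1}U_E^\top.$$

Properties 1 and 4 now give

$$J(tM_1)\ge\min\Big\{H,\ \frac r2\log\frac t{2K}\Big\}.$$

Integrate over $2K\le t\le T$ and substitute $t=2Ke^{2z}$. This shows that $\mathcal I_1$ is at least the left side of (11). ∎

*Lower bound in Theorem 5.* Fix $\ell_1>\lambda_1$ and $\ell_2>\lambda_2$. Apply Proposition 3 on the left with some $\eta\in(e^{-\ell_1},\theta_1)$, and on the right with $\eta=e^{-\ell_2}$. Put

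$$L_0=\sqrt{2\ell_1\ell_2K+\ell_1+1/2}.$$

Since $H$ is proportional to $n$, we can choose the dimensions so that Proposition 12 applies and $H\ge rL_0$. The right side of (11) equals $rL_0^2$, and the left side would exceed it if $L>L_0$. Hence $\varepsilon_R(Y)\ge e^{-L_0}/(\sqrt2K)$.

Letting $\ell_i\downarrow\lambda_i$ gives

$$\mathcal E(R,r)\ge\frac1{\sqrt2K}\exp\Big(-\sqrt{2\lambda_1\lambda_2K+\lambda_1+1/2}\Big).$$

The stated bound follows from the subadditivity of the square root. ∎

### A.4 Proof of Theorem 6

Part (a) is the smaller of the upper bound in Theorem 5 and the linear rate in Section 3.3.

For part (b), use the preceding construction with $\ell_i=2\lambda_i$. If $C$ is large enough and $n,m\ge Cr$, Proposition 3 provides one pair of sets to which Proposition 12 applies for all $r\le R\le m/C$. Here $H$ is a constant multiple of $n$.

By concavity of the integrand, the left side of (11) is at least $L\min\{H,rL\}$. The right side is $O(R)$, so $L=O(R/n+\sqrt{R/r})$. Finally, $\log(1/\epsilon)=L+\log(\sqrt2K)$ and $\log(\sqrt2K)=O(\sqrt K)$. This also covers the case $L\le0$. ∎

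### A.5 Proof of Theorem 7

*Lower bound.* Let $E$ and $F$ be the column and row spaces of $Y$. Given a query $Z$, take a top singular pair $(x,y)$. If $Z=0$, take any unit vectors $x\in E$ and $y\in F$.

Choose a unit vector $e$ orthogonal to $E$ and all earlier left factors. Choose a unit vector $e'$ orthogonal to $F$ and all earlier right factors. The bound on the number of calls makes this possible. Return the product of

$$u=\sqrt\delta\,x+\theta e,\qquad v=\sqrt\delta\,y+\theta e'.$$

The span condition gives $e^\top Z=0$ and $Ze'=0$. Hence $u^\top Zv=\delta\|Z\|_{\rm op}$, as required.

Consider the symmetric dilation $\widehat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, which satisfies $\|\widehat Z\|_p^p=2\|Z\|_p^p$. We have

$$\widehat{u\otimes v}=z_+\otimes z_+-z_-\otimes z_-,\qquad z_\pm=(u,\pm v)/\sqrt2.$$

The components of $z_\pm$ orthogonal to $E\oplus F$ and all earlier such vectors are $\theta(e,\pm e')/\sqrt2$. They are orthogonal to each other and have length $\theta$.

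Subtract the terms of the dilated output $\widehat X$ from $\widehat Y$ in the order in which they were returned. Each update vector is at distance at least $\theta$ from the range of the current residual. Proposition 10 therefore gives $\|Y-X\|_p\ge\|Y\|_p$ for $p=p(\theta)$. Hölder's inequality finishes the proof as in Section A.2.

*Upper bound.* Let $\mu\,x\otimes y$ be the top singular component of the residual $Z$. Query the oracle at $x\otimes y$, which satisfies the span condition, and subtract $c\mu\,u\otimes v$ from $Z$.

Let $\varphi$ be the angle between $u$ and $x$, and $\psi$ the angle between $v$ and $y$. Then $\cos\varphi\cos\psi\ge1-\theta^2$, and hence $\sin\varphi\sin\psi\le\theta^2$. It follows that $u^\top Zv\ge(1-2\theta^2)\mu$, which gives (9).

The two largest singular values of $x\otimes y-c\,u\otimes v$ satisfy

$$\sigma_1\sigma_2=c\sin\varphi\sin\psi\le ab,\qquad\sigma_1^2+\sigma_2^2=1+c^2-2c\cos\varphi\cos\psi\le a^2+b^2.$$

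Thus $(1+t\sigma_1^2)(1+t\sigma_2^2)\le(1+ta^2)(1+tb^2)$ for all $t>0$. By scaling, $\sigma^p$ is a fixed positive multiple of $\int_0^\infty\log(1+t\sigma^2)\,t^{-1-p/2}\,dt$. Hence $\sigma_1^p+\sigma_2^p\le a^p+b^p=1$, which gives (8). The recursion in Section A.2 now applies unchanged. ∎
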